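\documentclass[10pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Alg}{\textnormal{IV-CEC}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Exact Minimax Regret Constant\\ in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online control of a linear system with quadratic costs when both of its matrices $A$ and $B$ are unknown, and we identify the leading constant of the expected regret. Let $P$ be the solution of the Riccati equation, $L$ the optimal closed-loop matrix, $d_u$ the input dimension, and $\kappa=\sum_{k\ge1}\|PL^k\|_F^2$. We show that (i) a certainty equivalence algorithm that knows the horizon $T$ has expected regret at most $2d_u\sqrt{\kappa T}+o(\sqrt T)$, (ii) under Gaussian noise this is the exact local minimax regret around every stabilizable system, and (iii) for algorithms that do not know $T$, the factor $2$ can be replaced by $2\sqrt2$ but, on almost every system, by nothing below $3/\sqrt2>2$. The upper bounds hold in finite time, allow the controller to be updated at every step, and do not require a known stabilizing controller.

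Earlier lower bounds compare the information gathered and the estimation error to the regret one at a time. We show that, under any algorithm, the regret pays for their sum. To match the resulting bound, we estimate the system with the injected noise as an instrument, and we learn the optimal covariance of this noise.
\end{abstract}

\section{Introduction}

In the Linear Quadratic Regulator (LQR) problem, a state $x_t\in\mathbb R^{d_x}$ evolves as $x_{t+1}=Ax_t+Bu_t+\eta_t$, where $u_t\in\mathbb R^{d_u}$ is the input and $\eta_t$ is noise. Each step costs $x_t^\top Qx_t+u_t^\top Ru_t$. A decision maker who knows $(A,B)$ minimizes the long-run cost with a linear feedback $u_t=Kx_t$. One who does not must learn while controlling, and the extra cost paid over $T$ steps is the regret.

The optimal regret is known to grow as $\sqrt T$ \cite{SF20}. For the expected regret, Jedra and Proutiere \cite[Theorem 1]{JP21} proved the bound
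\begin{equation}\label{eq:JP}
\E[R_T]\le C_1(d_x+d_u)\sqrt{d_xT}\log(T)+C_2
\end{equation}
for an anytime algorithm that is given a stabilizing controller and may update its gain at every step. The constant $C_1$ contains the factor $\|P\|^{9.5}$, where $P$ solves the Riccati equation, and $C_2$ is polynomial in the problem parameters. The available lower bounds \cite{SF20,ZS22} depend on the system quite differently. It has thus remained unclear which property of a system sets the cost of learning to control it, even up to a universal factor.

\medskip\noindent{\bf Contributions.} We determine this cost exactly. It depends on the system only through $d_u$ and
\begin{equation}\label{eq:kappa}
\kappa=\sum_{k\ge1}\|P(A+BK)^k\|_F^2 .
\end{equation}
We introduce a family of algorithms, $\Alg$, and establish the following.
\begin{itemize}
\item[(i)] When $T$ is known, the expected regret of $\Alg$ is at most $2d_u\sqrt{\kappa T}+CT^{1/2-1/75}$. Its anytime version obeys the same bound with $2\sqrt2$ in place of $2$. Given a stabilizing controller, $C$ is polynomial in the problem parameters.
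\item[(ii)] Without a stabilizing controller or any other knowledge of $(A,B)$, the same bounds hold with a larger $C$. This answers a question raised in the conclusion of \cite{JP21}.
\item[(iii)] Under Gaussian noise, the local minimax regret is $(2d_u\sqrt\kappa+o(1))\sqrt T$ around every stabilizable system.
\item[(iv)] Under Gaussian noise, every anytime algorithm satisfies $\limsup_T\E[R_T]/\sqrt T\ge(3/\sqrt2)\,d_u\sqrt\kappa$ on almost every system. Ignorance of the horizon therefore has a first-order price.
\end{itemize}
Since $\kappa\le d_x\|P\|^3$, our anytime bound implies $\E[R_T]\le4\|P\|^{3/2}d_u\sqrt{d_xT}+\poly$. Compared with \eqref{eq:JP}, and under the same assumptions, the logarithm disappears, $d_x+d_u$ becomes $d_u$, and $\|P\|^{9.5}$ becomes $\|P\|^{1.5}$.

\section{Related Work}

Upper bounds of order $\sqrt T$, up to logarithms, have been obtained along two routes: optimism \cite{AS11,CKM19,AL20} and certainty equivalence with added noise \cite{MTR19,SF20,JP21,LM23}. Our algorithm follows the second. Simchowitz and Foster \cite{SF20} obtain $\widetilde O(d_u\sqrt{d_xT})$ with high probability, and \cite{JP21} states this scaling in expectation when the updates occur at dyadic times. Wang and Janson compute the exact asymptotics of one particular algorithm \cite{WJ21}, and remove the logarithmic factors in probability \cite{WJ22}. Algorithms that start without a stabilizing controller appear in \cite{LAHA22,CH21}, with high probability guarantees and under prior bounds on the system, and in \cite{CEFR23} for a scalar model.

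On the side of lower bounds, \cite{SF20} perturbs $(A,B)$ in the directions that the optimal feedback cannot detect, differentiates the gain along them, and converts a low-regret algorithm into an estimator of $K$ by regressing inputs on states. We use all three ideas. Ziemann and Sandberg \cite{ZS22} sharpen the dependence on the system with the van Trees inequality. Liu \cite{Liu26} classifies the local minimax rates of structured models. None of these works matches the upper and lower constants.

Sharp constants have been studied in simplified settings. Colin, Hjalmarsson and Bombois \cite{CHB22} optimize an approximate model of the regret, and find that exploration should come first. Closest to our results, Gradina \cite{Gra26} obtains the exact local minimax constant in a scalar decision problem without state dynamics, and observes that a $1/\sqrt t$ noise schedule loses a factor $\sqrt2$. In that model, by assumption, only the injected noise is informative. This fails in the LQR problem, where changing the gain also reveals the system, so that an algorithm can learn from its own mistakes. Our lower bounds have to account for this. Finally, \cite{WSJ21} treats instance-optimal input design when exploration is not charged.

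\section{Preliminaries and Assumptions}

{\bf The LQR problem.} We write $\theta=(A,B)$ and $\|\theta\|=\max(\|A\|,\|B\|)$, and we let $\Theta$ be the open set of stabilizable pairs. For $\theta\in\Theta$, let $P=P(\theta)$ be the positive definite solution of the Riccati equation, and set
\[
H=R+B^\top PB,\qquad K=-H^{-1}B^\top PA,\qquad L=A+BK,\qquad \Sigma=\sum_{k\ge0}L^k(L^k)^\top .
\]
Then $P=Q+K^\top RK+L^\top PL$, and \eqref{eq:kappa} reads $\kappa=\tr(PL\Sigma L^\top P)$. We write $K(\theta)$, $\kappa(\theta)$, and so on when the system must be specified. Since $RK=-B^\top PL$, we have $\kappa=0$ if and only if $A=0$.

\medskip\noindent{\bf Regret.} As in \cite{JP21}, $x_0=0$ and $u_0=0$. An algorithm $\pi$ chooses $u_t$ as a measurable function of $x_1,\dots,x_t$ and of an independent random seed. It is \emph{anytime} if it does not depend on $T$. Its regret is
\[
R_T(\pi)=\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)-T\tr(P).
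\]
We denote by $\E_\theta$ the expectation when the system is $\theta$.

\medskip\noindent{\bf Assumptions.} (i) The $\eta_t$ are i.i.d., zero-mean and $\sigma^2$-sub-gaussian, with $\E[\eta_t\eta_t^\top]=I$. For the lower bounds they are Gaussian. (ii) $Q\succeq I$ and $R=I$. Any $Q,R\succ0$ can be brought to this form by scaling the cost and changing the input basis, which multiplies $R_T$ and $\sqrt\kappa$ by the same factor. (iii) $\theta\in\Theta$.

\section{The $\Alg$ Algorithm}

$\Alg$ stands for Instrumental Variable Certainty Equivalence Control, and is summarized in Algorithm \ref{algo}. It plays $u_t=\widetilde K_tx_t+\nu_t$, where $\widetilde K_t$ is normally the optimal gain $K_t$ of the estimated system, and $\nu_t$ is a perturbation. All its safeguards are expressed in terms of $b_t=t^{1/50}$.

\medskip\noindent{\bf Input perturbations.} The amount of exploration is set by a \emph{budget} $0=\Lambda_0\le\Lambda_1\le\cdots$, with increments $s_t=\Lambda_t-\Lambda_{t-1}$. We require
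\begin{equation}\label{eq:budget}
\Lambda_t\ge\sqrt t\quad\text{and}\quad s_t\le2t^{-1/4}\quad(1\le t\le T),\qquad\Lambda_T\le2\sqrt T .
\end{equation}
Its shape is set by a matrix $G_t\succ0$ that estimates $\sqrt\kappa H^{-1}$. With $\xi_t$ i.i.d.\ $\mathcal N(0,I_{d_u})$, the perturbation and the associated instrument are
\[
\nu_t=\sqrt{s_t}\,G_t^{1/2}\xi_t,\qquad\zeta_t=\sqrt{s_t}\,G_t^{-1/2}\xi_t .
\]

\medskip\noindent{\bf Estimation and lazy updates.} After $n$ transitions, with sums over $1\le i\le n$, let
\[
V_n=I+\sum x_ix_i^\top,\qquad\bar L_n=\Big(\sum x_{i+1}x_i^\top\Big)V_n^{-1},\qquad\bar K_n=\Big(\sum u_ix_i^\top\Big)V_n^{-1}.
\]
The estimator $\hat\theta_n=(\hat A_n,\hat B_n)$ is
\begin{equation}\label{eq:iv}
\hat B_n=\frac1{\Lambda_n}\sum(x_{i+1}-\bar L_nx_i)\zeta_i^\top,\qquad\hat A_n=\bar L_n-\hat B_n\bar K_n .
\end{equation}
Using an external signal as an instrument is classical \cite{SS83}. Its merit here is that the leading error does not depend on the past gains. As in \cite{JP21}, the controller is recomputed on a set of times $\cT$, which we take to contain $1$. Let $i_t$ be the largest element of $\cT$ not exceeding $t$. We only assume that
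\begin{equation}\label{eq:lazy}
t\le c_\cT\,i_t\qquad\text{for all }t\ge1 .
\end{equation}
Updating at every step gives $c_\cT=1$, and dyadic updates give $c_\cT=2$.

\medskip\noindent{\bf Switching and stability.} A \emph{fallback episode} starts at time $\tau$ if none is under way and $\|x_\tau\|>b_\tau^2$. It covers the interval $[\tau,\upsilon)$, where $\upsilon$ is the first time $t\ge2\tau$ with $\|x_t\|\le b_t^2$. Times outside the episodes are \emph{regular}. This rule is a variant of the switching mechanisms of \cite{JP21,LM23}. If a stabilizing gain $K_\circ$ is known, it is used throughout each episode.

Otherwise, each episode searches for one, in the spirit of \cite{Mar85,FB86}. Fix a sequence $(K^{(l)})_{l\ge0}$, dense in $\mathbb R^{d_u\times d_x}$, with $\|K^{(l)}\|\le2^l$, and let $m_j=2^{2^j}$. The episode is divided into trials $j=1,2,\dots$, the first of which starts at $\tau_1=\tau$. Trial $j$ uses the gain $K^{(l)}$, where $2^l$ is the largest power of two dividing $j$. Trial $j+1$ starts at
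\begin{equation}\label{eq:test}
\tau_{j+1}=\inf\Big\{t>\tau_j:\ \|x_t\|>m_j\big((1-1/m_j)^{t-\tau_j}\|x_{\tau_j}\|+b_t\big)\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{$\Alg(\cT,\Lambda)$}\label{algo}
\SetKwInOut{Input}{input}
\Input{cost matrices, update times $\cT$, budget $\Lambda$, optionally a stabilizing gain $K_\circ$.}
$(K_1,\hat G_1)\gets(0,0)$\;
\For{$t\ge1$}{
\lIf{$t\notin\cT$}{$(K_t,\hat G_t)\gets(K_{t-1},\hat G_{t-1})$}
\If{$t\in\cT$ and $t\ge2$}{
compute $\hat\theta=\hat\theta_{t-1}$ by \eqref{eq:iv}\;
$(K_t,\hat G_t)\gets\big(K(\hat\theta),\,\kappa(\hat\theta)^{1/2}H(\hat\theta)^{-1}\big)$ if $\hat\theta\in\Theta$ and both matrices have norm at most $b_t$, and $(K_t,\hat G_t)\gets(0,0)$ otherwise\;}
$G_t\gets\hat G_t+b_t^{-1}I$\;
$\widetilde K_t\gets K_t$ if $t$ is regular, and the fallback gain otherwise\;
$u_t\gets\widetilde K_tx_t+\sqrt{s_t}\,G_t^{1/2}\xi_t$\;}
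\end{algorithm}

\section{Regret Guarantees}

\subsection{Expected regret upper bounds}

For a stabilizing gain $K_\circ$, let $\mathcal G_\circ=\sum_{k\ge0}\|(A+BK_\circ)^k\|$.

\begin{theorem}[Known stabilizer]\label{th:upper}
Let $T\ge1$, and let $\Lambda$ and $\cT$ satisfy \eqref{eq:budget} and \eqref{eq:lazy}. The algorithm $\pi=\Alg(\cT,\Lambda)$ with input $K_\circ$ satisfies
\begin{equation}\label{eq:main}
\E[R_T(\pi)]\le d_u\sqrt\kappa\,\Big(\Lambda_T+\sum_{t=1}^T\frac1{\Lambda_{i_t}}\Big)+CT^{\frac12-\frac1{75}},
\end{equation}
where $C=\poly(\sigma,d_x,d_u,\|\theta\|,\|P\|,\|K_\circ\|,\mathcal G_\circ,c_\cT)$. In particular:
\begin{itemize}
\item[(i)] with $\Lambda_t=\min(t^{3/4},\sqrt T)$, \ $\E[R_T(\pi)]\le2d_u\sqrt{\kappa T}+CT^{\frac12-\frac1{75}}$;
\item[(ii)] with $\Lambda_t=\sqrt{2t}$, the algorithm is anytime and, for all $T\ge1$,
\[
\E[R_T(\pi)]\le\sqrt2\,(1+\sqrt{c_\cT})\,d_u\sqrt{\kappa T}+CT^{\frac12-\frac1{75}}.
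\]
\end{itemize}
\end{theorem}

The simplified bound of the introduction follows from (ii) with $c_\cT=1$, since $\kappa\le d_x\|P\|^3$ (Lemma \ref{lem:stab}) and $CT^{1/2-1/75}\le\sqrt T+C^{75/2}$. We have not optimized the exponent $1/75$ or the degree of the polynomial.

\begin{theorem}[No prior knowledge]\label{th:free}
Without the input $K_\circ$, the bounds of Theorem \ref{th:upper} hold for every $\theta\in\Theta$, with a finite constant $C$ that does not depend on $T$ or $\Lambda$. For fixed $Q$, $\sigma$ and $c_\cT$, this constant is bounded on compact subsets of $\Theta$.
\end{theorem}

The constant in Theorem \ref{th:free} is not claimed to be polynomial. The exponential lower bound of \cite{CH21} for black-box control suggests that it cannot be.

\subsection{Matching lower bounds}

In this subsection, $\eta_t\sim\mathcal N(0,I)$. For $\mathcal C\subset\Theta$, let $\mathcal R_T(\mathcal C)=\inf_\pi\sup_{\theta\in\mathcal C}\E_\theta[R_T(\pi)]$, where the algorithm may know both $T$ and $\mathcal C$. Let $\Theta(\theta_0,\varepsilon)=\{\theta\in\Theta:\|\theta-\theta_0\|\le\varepsilon\}$.

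\begin{theorem}[Local minimax bound]\label{th:lower}
If $\theta_0\in\Theta$ and $T^{1/4}\varepsilon_T\to\infty$, then
\[
\liminf_{T\to\infty}\ T^{-1/2}\,\mathcal R_T(\Theta(\theta_0,\varepsilon_T))\ge2d_u\sqrt{\kappa(\theta_0)} .
\]
\end{theorem}

\begin{corollary}[Exact minimax regret]\label{cor}
Let $\theta_0\in\Theta$, $\varepsilon_T\to0$ and $T^{1/4}\varepsilon_T\to\infty$. Let $\mathcal C\subset\Theta$ be a nonempty compact set equal to the closure of its interior. Then
\[
\lim_{T\to\infty}\frac{\mathcal R_T(\Theta(\theta_0,\varepsilon_T))}{\sqrt T}=2d_u\sqrt{\kappa(\theta_0)},\qquad
\lim_{T\to\infty}\frac{\mathcal R_T(\mathcal C)}{\sqrt T}=2d_u\max_{\theta\in\mathcal C}\sqrt{\kappa(\theta)} .
\]
\end{corollary}

For example, if $A=B=Q=R=1$, then $P=(1+\sqrt5)/2$ and $\kappa=1/\sqrt5$. The local minimax regret is thus asymptotic to $2\cdot5^{-1/4}\sqrt T$.

The last result involves no supremum over systems. It also separates anytime algorithms from the others.

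\begin{theorem}[Almost every system]\label{th:ae}
For any sequence of algorithms $(\pi_T)$, and for Lebesgue-almost every $\theta\in\Theta$,
\[
\limsup_{T\to\infty}\ T^{-1/2}\,\E_\theta[R_T(\pi_T)]\ge2d_u\sqrt{\kappa(\theta)} .
\]
If $\pi_T=\pi$ does not depend on $T$, the same holds with $3/\sqrt2$ in place of $2$.
\end{theorem}

\subsection{Sketch of the regret analysis}

We outline the proof of the upper bounds here, and that of the lower bounds in the next section. The full proofs are in the appendices.

\medskip\noindent{\bf Step 1. Regret decomposition.} The expected regret is at most $\sum_t\E\|\nu_t\|_H^2+\sum_t\E\|(\widetilde K_t-K)x_t\|_H^2$. If $G_t$ is close to a matrix $G$, the first sum is about $\tr(HG)\Lambda_T$.

\medskip\noindent{\bf Step 2. Consistency and commitment.} The fallback keeps the state of order $b_t^3$ whatever the estimates are (Appendix \ref{app:growth}). This is enough for the estimator to be consistent, and consistency in turn makes fallback episodes rare (Appendix \ref{app:est}).

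\medskip\noindent{\bf Step 3. The exact cost of the estimation error.} The closed-loop matrix is learned faster than $B$, so that $K_t-K$ is close to $-H^{-1}(\hat B-B)^\top PL$. A second moment computation (Appendix \ref{app:regret}) shows that this error costs about $\kappa\tr(H^{-1}G^{-1})/\Lambda_{i_t}$ at time $t$. For $G=\sqrt\kappa H^{-1}$, both $\tr(HG)$ and $\kappa\tr(H^{-1}G^{-1})$ equal $d_u\sqrt\kappa$, which gives \eqref{eq:main}.

\section{Splitting the Regret with the Covariates Matrix}\label{sec:split}

\subsection{A generic identity}

\begin{lemma}\label{lem:split}
Let $x_t\in\mathbb R^{d_x}$ and $v_t\in\mathbb R^{d_u}$ for $1\le t\le n$, and let $\alpha,\beta>0$. Define
\[
V=\alpha^{-2}I+\sum x_tx_t^\top,\qquad F=\Big(\sum v_tx_t^\top\Big)V^{-1},\qquad S=\beta^{-2}I+\sum v_tv_t^\top-FVF^\top .
\]
Then, for every $D\in\mathbb R^{d_u\times d_x}$,
\begin{equation}\label{eq:split}
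\sum(v_t-Dx_t)(v_t-Dx_t)^\top+\alpha^{-2}DD^\top+\beta^{-2}I=S+(F-D)V(F-D)^\top .
\end{equation}
Moreover $S\succ0$, and $S^{-1}$ is the lower right block of the inverse of
\begin{equation}\label{eq:cov}
\begin{bmatrix}\alpha^{-2}I&0\\0&\beta^{-2}I\end{bmatrix}+\sum\begin{bmatrix}x_t\\v_t\end{bmatrix}\begin{bmatrix}x_t\\v_t\end{bmatrix}^\top .
\end{equation}
\end{lemma}
\begin{proof}
Expand both sides of \eqref{eq:split} and use $\sum v_tx_t^\top=FV$. The matrix $S$ is the Schur complement of $V$ in the positive definite matrix \eqref{eq:cov}.
\end{proof}

\subsection{The identity at work}

Draw $\theta$ from a Gaussian prior around $\theta_0$, and take $v_t=u_t-K(\theta_0)x_t$ and $D=K(\theta)-K(\theta_0)$. The trace of $H$ times the left side of \eqref{eq:split} is then essentially the regret. On the right side, $S$ is exactly the posterior precision of each row of $B$. This holds whether the information came from added noise or from changes of gain. The first term thus charges $Y=\tr(HS)$ for the information. The second term is about $n$ times the squared error of $F$ as an estimator of $D$. Given the data, it is at least about $n\kappa d_u^2/Y$ on average. The two charges add up, and
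\[
Y+n\kappa d_u^2/Y\ge2d_u\sqrt{\kappa n}.
\]

Equality requires the average past gain $F$ to be an efficient estimator at the final time. An anytime algorithm cannot arrange this at all times, because $S$ only grows when the inputs depart from $F$. Applying \eqref{eq:split} along a geometric sequence of horizons turns this conflict into the constant $3/\sqrt2$. Appendix \ref{app:lower} makes both arguments rigorous.

\section{Conclusion}

With $A$ and $B$ unknown and Gaussian noise, the local minimax expected regret of the LQR problem is $2d_u\sqrt{\kappa T}$ to first order. It is attained without prior knowledge of the system. We have not determined the best constant for anytime algorithms, which lies between $3/\sqrt2$ and $2\sqrt2$. Our estimator ignores the information created by changes of gain, and using it may narrow this gap. The true order of the second term, and the exact constants when $A$ or $B$ is known, are also left open here.

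\appendix

\section*{Notations and Conventions}

\begin{itemize}\setlength\itemsep{0em}
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_H^2=x^\top Hx$.
\item $\varrho=1-1/(4\|P\|)$. By Lemma \ref{lem:stab}, $\|L^k\|\le\|P\|^{1/2}\varrho^k$.
\item $\mathcal F_t$ is generated by $(\eta_i,\xi_i)_{i<t}$. Under $\Alg$, the variables $x_t$, $\widetilde K_t$ and $G_t$ are $\mathcal F_t$-measurable, $\|K_t\|\le b_t$, and $b_t^{-1}I\preceq G_t\preceq2b_tI$.
\item $e_t=(\widetilde K_t-K)x_t$ and $w_t=B\nu_t+\eta_t$, with $w_0=\eta_0$.
\item $\bar x_t=\sum_{i=0}^{t-1}L^{t-1-i}\eta_i$, \ $\bar G_t=\sqrt\kappa H^{-1}+b_t^{-1}I$, \ and \ $Z_n=\sum_{i=1}^n\sqrt{s_i}\,\eta_i\xi_i^\top\bar G_i^{-1/2}$.
\item In Appendices \ref{app:regret}--\ref{app:growth}, $t,n\le T$. The letter $C$ denotes a constant that may change from line to line. It is bounded by a polynomial in $\sigma,d_x,d_u,\|\theta\|,\|P\|,c_\cT$ and the constant $C_f$ of Lemma \ref{lem:fallback}. The polynomial depends only on the exponent $N$ of that lemma. In Lemmas \ref{lem:proxy} and \ref{lem:pert}, $C$ involves only $d_x,d_u,\|\theta\|,\|P\|$.
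\end{itemize}

\paragraph{Moment bounds.} We write $X_t=\cO(a_t)$ if $(\E\|X_t\|^p)^{1/p}\le C_pa_t$ for all $p\ge2$ and all $t$. Here $C_p$ is a constant as above, whose polynomial may also depend on $p$. Events $\Omega_t$ are \emph{negligible} if $\Pr(\Omega_t)\le C_pt^{-p}$ for all $p$. We use three rules.
\begin{itemize}\setlength\itemsep{0em}
\item[(R1)] $\cO$-bounds can be added and multiplied, by the inequalities of Minkowski and H\"older.
\item[(R2)] If $X_i=\cO(a_i)$ are martingale differences, then $\sum_{i\le n}X_i=\cO((\sum_{i\le n}a_i^2)^{1/2})$. This is Burkholder's inequality \cite{Bur73}, in the form $\|\sum X_i\|_{L^p}^2\le c_p\sum\|X_i\|_{L^p}^2$, applied entrywise.
\item[(R3)] If $X_t=\cO(t^{-a})$ for a numerical $a>0$, then $\{\|X_t\|>1/C\}$ is negligible, by Markov's inequality. So is the deterministic event $\{t\le C\}$. If $\Omega_t$ is negligible and $X_t=\cO(t)$, then $X_t1_{\Omega_t}=\cO(1/t)$.
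\end{itemize}

\paragraph{The budget.} Condition \eqref{eq:budget} gives $\sqrt{s_t}\le2b_t^{-6}$ and $\Lambda_t\le3t^{3/4}$. It also gives, for $0\le k\le3$,
\begin{equation}\label{eq:sum}
\sum_{i\le n}s_ib_i^{-k}\le C\Lambda_nb_n^{-2k/3}.
\end{equation}
Indeed, with $a=2k/75$ we have $b_i^{-k}\le3\Lambda_i^{-a}$, then $\sum_{i\le n}s_i\Lambda_i^{-a}\le\Lambda_n^{1-a}/(1-a)$, and finally $\Lambda_n^{-a}\le b_n^{-2k/3}$.

\section{Regret Decomposition and Analysis}\label{app:regret}

This appendix deduces Theorems \ref{th:upper} and \ref{th:free} from the error rates of Appendix \ref{app:est}.

\subsection{Regret decomposition}

Define the proxy regret $\widetilde R_n=\sum_{t=1}^n\E\|u_t-Kx_t\|_H^2$. The upper bound below is standard. The lower bound is needed because the regret has no terminal cost.

\begin{lemma}\label{lem:proxy}
For any algorithm with $\E[R_T]<\infty$, and any $0\le n\le T$,
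\[
(1-C\varrho^{T-n})\widetilde R_n-C\le\E[R_T]\le\widetilde R_T .
\]
\end{lemma}
\begin{proof}
The states and inputs are square integrable, since the cost is integrable. The Riccati equation gives, for all $x$ and $u$,
\begin{equation}\label{eq:bellman}
\|x\|_Q^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .
\end{equation}
Summing along the trajectory yields $\E[R_T]=\widetilde R_T+\tr(P)-\E\|x_{T+1}\|_P^2$. The upper bound follows from $\E\|x_{T+1}\|_P^2\ge\tr(P)$.

Let $g_t=u_t-Kx_t$ and $y_{i,j}=\sum_{t=i}^jL^{j-t}Bg_t$. This is the final state of the noiseless system that starts from $0$ at time $i$ and, in state $y$ at time $t$, receives the input $Ky+g_t$. By \eqref{eq:bellman}, the cost of that trajectory plus $\|y_{i,j}\|_P^2$ equals $\sum_{t=i}^j\|g_t\|_H^2$. Its last step alone costs at least $\|y_{i,j}\|_P^2/C$. Hence $\|y_{i,j}\|_P^2\le(1-\epsilon)\sum_{t=i}^j\|g_t\|_H^2$, with $\epsilon=1/(1+C)$.

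Now $x_{T+1}=\bar x_{T+1}+L^{T-n}y_{1,n}+y_{n+1,T}$. Put $a=C+C\varrho^{T-n}\widetilde R_n^{1/2}$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\E\|x_{T+1}\|_P^2\le\Big(a+\sqrt{(1-\epsilon)(\widetilde R_T-\widetilde R_n)}\Big)^2\le a^2/\epsilon+\widetilde R_T-\widetilde R_n .
\]
Thus $\E[R_T]\ge\widetilde R_n-a^2/\epsilon$.
\end{proof}

\subsection{Proof of Theorems \ref{th:upper} and \ref{th:free}}

The expected regret is finite by Proposition \ref{prop:growth}. Since $u_t-Kx_t=e_t+\nu_t$ and $\E[\nu_t|\mathcal F_t]=0$, Lemma \ref{lem:proxy} gives
\[
\E[R_T]\le\sum_{t=1}^T\E\|\nu_t\|_H^2+\sum_{t=1}^T\E\|e_t\|_H^2 .
\]

\noindent\underline{\bf Step 1:} (Cost of the perturbations) By Proposition \ref{prop:weak},
\begin{equation}\label{eq:cost1}
\E\|\nu_t\|_H^2=s_t\,\E\tr(HG_t)\le s_t\,(d_u\sqrt\kappa+C/b_t).
\end{equation}

\noindent\underline{\bf Step 2:} (Cost of the estimation error) Let $t\ge2c_\cT$ and $n=i_t-1$, so that $t/(2c_\cT)\le n<t$. By Proposition \ref{prop:refined}, $e_t=\bar e_t+\cO(\Lambda_n^{-1/2}b_t^{-1})$, where
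\[
\bar e_t=-\frac1{\Lambda_n}H^{-1}\sum_{i=1}^n\sqrt{s_i}\,\bar G_i^{-1/2}\xi_i\,(\eta_i^\top PL\bar x_t).
\]
The matrices $\bar G_i$ are deterministic, and the $\xi_i$ are independent of the process $(\eta_j)$, which determines $\bar x_t$. Therefore
\[
\E\|\bar e_t\|_H^2=\frac1{\Lambda_n^2}\sum_{i=1}^ns_i\tr(H^{-1}\bar G_i^{-1})\,\E(\eta_i^\top PL\bar x_t)^2 .
\]
We have $\eta_i^\top PL\bar x_t=\sum_{j=0}^{t-1}\eta_i^\top PL^{t-j}\eta_j$, and the terms are orthogonal in $L^2$. A term with $j\ne i$ has second moment $\|PL^{t-j}\|_F^2$. The term $j=i$ has second moment at most $C\varrho^{t-i}$. So $\E(\eta_i^\top PL\bar x_t)^2\le\kappa+C\varrho^{t-i}$.

From $\bar G_i\succeq\sqrt\kappa H^{-1}$ we get $\kappa\tr(H^{-1}\bar G_i^{-1})\le d_u\sqrt\kappa$. From $\bar G_i\succeq b_i^{-1}I$ and $H\succeq I$ we get $\tr(H^{-1}\bar G_i^{-1})\le d_ub_n$. Hence $\E\|\bar e_t\|_H^2\le d_u\sqrt\kappa/\Lambda_n+Cb_n/\Lambda_n^2$. Since $b_n/\Lambda_n\le C/b_t$ and $\Lambda_{i_t}/\Lambda_n\le1+C/b_t$, Minkowski's inequality yields
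\begin{equation}\label{eq:cost2}
\E\|e_t\|_H^2\le(d_u\sqrt\kappa+C/b_t)/\Lambda_{i_t}.
\end{equation}

\noindent\underline{\bf Step 3:} (Summing over time) The times $t<2c_\cT$ contribute at most $C$, by Proposition \ref{prop:growth}. By \eqref{eq:sum}, \eqref{eq:budget} and \eqref{eq:lazy},
\[
\sum_{t\le T}\frac{s_t}{b_t}\le CT^{\frac12-\frac1{75}},\qquad\sum_{t\le T}\frac1{b_t\Lambda_{i_t}}\le CT^{\frac12-\frac1{50}} .
\]
Summing \eqref{eq:cost1} and \eqref{eq:cost2} proves \eqref{eq:main}. Both particular budgets satisfy \eqref{eq:budget}. In case (i), $\Lambda_T=\sqrt T$ and $1/\Lambda_{i_t}\le T^{-1/2}+(c_\cT/t)^{3/4}$. In case (ii), $\Lambda_T=\sqrt{2T}$ and $\sum_t1/\Lambda_{i_t}\le\sqrt{2c_\cT T}$. The claims about $C$ in the two theorems follow from the two cases of Lemma \ref{lem:fallback}, and from the continuity of $P(\theta)$. \qed

\section{The Estimator and its Error Rate}\label{app:est}

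We first prove a weak rate, using only Appendices \ref{app:growth} and \ref{app:control}. We deduce that the fallback is rarely active, and then refine the rate.

Let $E_n=(\sum_{i\le n}\eta_ix_i^\top-A)V_n^{-1}$. The definitions and the identity $x_{i+1}=Lx_i+Be_i+B\nu_i+\eta_i$ give
\begin{gather}
\bar L_n=A+B\bar K_n+E_n,\qquad\hat A_n-A=E_n-(\hat B_n-B)\bar K_n,\label{eq:errA}\\
\Lambda_n(\hat B_n-B)=\sum_{i\le n}\eta_i\zeta_i^\top+B\sum_{i\le n}(\nu_i\zeta_i^\top-s_iI)+B\sum_{i\le n}e_i\zeta_i^\top+(L-\bar L_n)\sum_{i\le n}x_i\zeta_i^\top .\label{eq:errB}
\end{gather}
All four sums in \eqref{eq:errB} are martingales. The bounds on $G_i$ imply
\begin{equation}\label{eq:incr}
\nu_i=\cO(\sqrt{s_ib_i}),\qquad\zeta_i=\cO(\sqrt{s_ib_i}),\qquad\nu_i\zeta_i^\top-s_iI=\cO(s_ib_i)=\cO(\sqrt{s_i}\,b_i^{-5}).
\end{equation}

\subsection{A weak rate}

\begin{proposition}\label{prop:weak}
Under $\Alg$, $V_n^{-1}=\cO(1/n)$, $E_n=\cO(b_n^3n^{-1/2})$ and $\hat\theta_n-\theta=\cO(b_n^{-3})$. Outside a negligible event, $K_t=K(\hat\theta_{i_t-1})$. Moreover, $K_t-K=\cO(b_t^{-3})$ and $G_t-\bar G_t=\cO(b_t^{-3})$.
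\end{proposition}
\begin{proof}
By Proposition \ref{prop:growth}, the vectors $x_i$, $u_i$, $e_i$ and $y_i=Ax_i+Bu_i$ are $\cO(b_i^3)$. Since $x_{i+1}=y_i+\eta_i$,
\[
V_n\succeq nI+\sum_{i=0}^{n-1}\big(\eta_i\eta_i^\top-I+y_i\eta_i^\top+\eta_iy_i^\top\big).
\]
The sum is $\cO(b_n^3\sqrt n)$ by (R2), so $V_n\succeq nI/2$ outside a negligible event. As $V_n\succeq I$ always, $V_n^{-1}=\cO(1/n)$. The bound on $E_n$ then follows from (R2).

Next, $\|\bar K_n\|^2\le\|V_n^{-1}\|\sum_{i\le n}\|u_i\|^2$, so $\bar K_n$ and $\bar L_n$ are $\cO(b_n^3)$. By \eqref{eq:incr} and (R2), each sum in \eqref{eq:errB} is $\cO(b_n^{7/2}\Lambda_n^{1/2})$. Since $\Lambda_n^{-1/2}\le n^{-1/4}=b_n^{-25/2}$, we obtain $\hat B_n-B=\cO(b_n^{-6})$. Then \eqref{eq:errA} gives $\hat A_n-A=\cO(b_n^{-3})$.

By \eqref{eq:lazy} and (R3), outside a negligible event Lemma \ref{lem:pert} applies to $\hat\theta_{i_t-1}$, and the two matrices computed at time $i_t$ have norm at most $C\le b_{i_t}$. They are then accepted, and they lie within $C\|\hat\theta_{i_t-1}-\theta\|$ of $K$ and $\sqrt\kappa H^{-1}$. On the negligible event, we use $\|K_t\|,\|\hat G_t\|\le b_t$ and (R3).
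\end{proof}

\subsection{Commitment to the estimated gain}

\begin{lemma}\label{lem:commit}
The event that $t$ is not regular is negligible. Moreover, $x_t=\cO(1)$, $e_t=\cO(b_t^{-3})$ and $x_t-\bar x_t=\cO(b_t^{-3})$.
\end{lemma}
\begin{proof}
Put $b=b_t$, $t_0=\lceil t/4\rceil$ and $t_1=\lfloor t/2\rfloor$, and let $M$ be as in Lemma \ref{lem:fallback}. By (R3), Proposition \ref{prop:weak} and a union bound, we may assume that $t$ exceeds a large constant $C$, that $M\le b^{1/2}$, and that $\|B(K_i-K)\|\le1/(4\|P\|^{3/2})$ for all $i\in[t_0,t]$. Then $\|w_i\|\le b^{3/2}$ for $i<t$, and Proposition \ref{prop:growth} gives $\|x_i\|\le Cb^4$ for $i\le t$. By Lemma \ref{lem:stab}, if $t_0\le i\le j\le t$ and all times in $[i,j)$ are regular, then
\begin{equation}\label{eq:decay}
\|x_j\|\le C\varrho^{j-i}\|x_i\|+Cb^{3/2}.
\end{equation}

We claim that some regular time $i\in[t_0,t]$ has $\|x_i\|\le Cb^{3/2}$. If all of $[t_0,t_1]$ is regular, then $i=t_1$ works by \eqref{eq:decay}. Otherwise an episode $[\tau,\upsilon)$ meets $[t_0,t_1]$. Let $i=\max(2\tau,t_0)$, so that $i\le\min(\upsilon,t)$ and $i-\tau\ge t/8$. By Lemma \ref{lem:fallback},
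\[
\|x_i\|\le b^{1/2}\big(Cb^4e^{-t/(8\sqrt b)}+b\big)\le2b^{3/2}\le b_i^2 .
\]
Hence $\upsilon=i$, which proves the claim. Now if $[i,j)$ is regular and $i<j\le t$, then \eqref{eq:decay} gives $\|x_j\|\le Cb^{3/2}\le b_j^2$, so $j$ is regular too. By induction, $t$ is regular.

At a regular time, $\|e_t\|\le\|K_t-K\|b_t^2$. So $e_t=\cO(b_t^{-1})$, by Proposition \ref{prop:weak} and (R3). Also $\nu_t=\cO(b_t^{-5})$. The identity
\[
x_t-\bar x_t=\sum_{i=1}^{t-1}L^{t-1-i}B(e_i+\nu_i)
\]
now gives $x_t=\cO(1)$. Since $e_t=(K_t-K)x_t$ at regular times, this improves the bound to $e_t=\cO(b_t^{-3})$. Using the identity again, with $b_i^{-3}\le(1+t-i)b_t^{-3}$, gives the last claim.
\end{proof}

\subsection{The refined rate}

\begin{proposition}\label{prop:refined}
For $t\ge2c_\cT$ and $n=i_t-1$,
\[
e_t=-\Lambda_n^{-1}H^{-1}Z_n^\top PL\bar x_t+\cO(\Lambda_n^{-1/2}b_t^{-1}).
\]
\end{proposition}
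\begin{proof}
\underline{\bf Step 1:} (The error on $B$) By Lemma \ref{lem:commit},
\[
\bar K_n-K=\Big(\sum_{i\le n}(e_i+\nu_i)x_i^\top-K\Big)V_n^{-1}=\cO(b_n^{-3}).
\]
So $\bar L_n-L=\cO(b_n^{-3})$ by \eqref{eq:errA}, and the last term of \eqref{eq:errB} is $\cO(\Lambda_n^{1/2}b_n^{-5/2})$.

A scalar function that is $\ell$-Lipschitz on an interval is $\ell$-Lipschitz in Frobenius norm on the symmetric matrices with spectrum in that interval. Hence $\|G_i^{-1/2}-\bar G_i^{-1/2}\|_F\le b_i^{3/2}\|G_i-\bar G_i\|_F=\cO(b_i^{-3/2})$. The first three terms of \eqref{eq:errB} therefore equal $Z_n$ plus a martingale with increments $\cO(\sqrt{s_i}\,b_i^{-3/2})$. By (R2) and \eqref{eq:sum} with $k=3$,
\[
\Delta:=\hat B_n-B=Z_n/\Lambda_n+\cO(\Lambda_n^{-1/2}b_n^{-1}),\qquad Z_n/\Lambda_n=\cO(\Lambda_n^{-1/2}b_n^{1/2}).
\]

\noindent\underline{\bf Step 2:} (The error on the closed loop) Since $\Lambda_n\le3n^{3/4}$, we have $E_n=\cO(\Lambda_n^{-1/2}b_n^{-3})$. By \eqref{eq:errA},
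\[
\Gamma:=\hat A_n+\hat B_nK-L=E_n-\Delta(\bar K_n-K)=\cO(\Lambda_n^{-1/2}b_n^{-1}).
\]
As $\hat A_n-A=\Gamma-\Delta K$, we also have $\|\hat\theta_n-\theta\|^2=\cO(b_n/\Lambda_n)=\cO(\Lambda_n^{-1/2}b_n^{-1})$.

\medskip\noindent\underline{\bf Step 3:} (The error on the input) Lemma \ref{lem:pert}(ii), Proposition \ref{prop:weak} and (R3) give
\[
K_t-K=-\Lambda_n^{-1}H^{-1}Z_n^\top PL+\cO(\Lambda_n^{-1/2}b_t^{-1}).
\]
Outside a negligible event, $e_t=(K_t-K)x_t$. It remains to substitute $x_t=\bar x_t+\cO(b_t^{-3})$.
\end{proof}

\section{Polynomial Growth}\label{app:growth}

This appendix bounds the state without using the quality of the estimates. Let
\[
W=\max\Big(1,\ \max_{0\le i<T}\|w_i\|/b_{i+1}\Big).
\]
We have $\|\nu_i\|\le2\|\xi_i\|$, so $w_i=\cO(1)$. For $p\ge100$, $\E[W^p]\le1+C_p\sum_{i\ge1}i^{-p/50}$. Hence $W=\cO(1)$.

\begin{lemma}\label{lem:fallback}
There are constants $C_f,N\ge1$ such that $M=C_fW^N$ has the following property. For every episode $[\tau,\upsilon)$ and every $\tau\le t\le\min(\upsilon,T)$,
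\[
\|x_t\|\le M\big((1-1/M)^{t-\tau}\|x_\tau\|+b_t\big),\qquad\text{and}\qquad\|\widetilde K_t\|\le M\ \text{ if }t<\upsilon .
\]
With the input $K_\circ$, one can take $N=1$ and $C_f=\max(4\mathcal G_\circ^4,\|K_\circ\|)$. Without it, $C_f$ and $N$ can be taken constant on any compact subset of $\Theta$.
\end{lemma}
\begin{proof}
For $c\ge2$, call a gain $K'$ \emph{$c$-stable} if $\|(A+BK')^k\|\le c(1-1/c)^k$ for all $k$. If such a gain is used on $[i,t)$, then
\begin{equation}\label{eq:cstable}
\|x_t\|\le c(1-1/c)^{t-i}\|x_i\|+c^2Wb_t .
\end{equation}

\noindent\emph{Known stabilizer.} Let $L_\circ=A+BK_\circ$ and $X=\sum_k(L_\circ^k)^\top L_\circ^k$. Then $I\preceq X\preceq\mathcal G_\circ^2I$ and $L_\circ^\top XL_\circ=X-I\preceq(1-\mathcal G_\circ^{-2})X$. So $K_\circ$ is $2\mathcal G_\circ^2$-stable, and \eqref{eq:cstable} gives the claim.

\medskip\noindent\emph{Search.} The stabilizing gains form a nonempty open set, which therefore contains some $K^{(l)}$. The matrix $A+BK^{(l)}$ is a strict contraction in some norm. So there is $c\ge2$ such that $K^{(l)}$ is $c$-stable for all systems in a neighborhood of $\theta$.

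Let $J$ be the first trial index that uses $K^{(l)}$ and satisfies $m_J\ge c^2W$. This gain recurs every $2^{l+1}$ trials and $m_{j+1}=m_j^2$. Hence $m_J\le(c^2W)^{N_0}$, with $N_0=2^{2^{l+1}}$. By \eqref{eq:cstable} and \eqref{eq:test}, trial $J+1$ does not start by time $T$. All gains used thus have norm at most $J\le m_J$.

Let $a=2(1+\|A\|+\|B\|)$. We claim that for $j\le J$ and $\tau_j\le i\le\min(\tau_{j+1},t)$,
\[
\|x_i\|\le am_j^2\big((1-1/m_J)^{i-\tau_j}\|x_{\tau_j}\|+Wb_t\big).
\]
This is clear for $i=\tau_j$. For $i>\tau_j$, the state $x_{i-1}$ does not exceed the threshold in \eqref{eq:test}, and $\|x_i\|\le(\|A\|+m_j\|B\|)\|x_{i-1}\|+Wb_t$, which proves the claim. Chaining over the trials and using $\prod_{j\le J}m_j^2\le m_J^4$, we get
\[
\|x_t\|\le a^Jm_J^4\big((1-1/m_J)^{t-\tau}\|x_\tau\|+JWb_t\big).
\]
Finally $Ja^J\le m_J^{1+\log_2a}$, so $Ja^Jm_J^4W$ is at most a constant times a power of $W$. Both can be taken constant near $\theta$, and hence on compact sets by a finite cover.
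\end{proof}

\begin{proposition}\label{prop:growth}
Under $\Alg$, $\|x_t\|\le CM^2b_t^3$. The vectors $x_t$, $u_t$ and $e_t$ are $\cO(b_t^3)$.
\end{proposition}
\begin{proof}
At a regular time, $\|x_t\|\le b_t^2$ and $\|\widetilde K_tx_t\|\le b_t^3$. Suppose that $t$ belongs to an episode started at $\tau$. The end time of an episode is regular, so either $\tau=1$ or $\tau-1$ is regular. In both cases $\|x_\tau\|\le Cb_t^3+Wb_t$. Lemma \ref{lem:fallback} gives $\|x_t\|\le CM^2b_t^3$ and $\|\widetilde K_tx_t\|\le CM^3b_t^3$. We conclude with $M=\cO(1)$ and $\nu_t=\cO(1)$.
\end{proof}

\section{Regret Lower Bounds}\label{app:lower}

In this appendix the noise is Gaussian and the algorithms are arbitrary. We fix $\theta_0\in\Theta$, and give the index $0$ to its matrices $A_0,B_0,P_0,K_0,H_0,L_0,\Sigma_0$ and to $\kappa_0$. Limits are taken along a sequence of integers $n\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic.

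\subsection{Main result}

Parametrize the systems by $B=B_0+\Delta$ and $A+BK_0=L_0+\Gamma$. For $r\ge1$, let $\mu_{n,r}$ be the prior under which the entries of $\Gamma$ and $\Delta$ are independent centered Gaussians, with standard deviations
\[
\alpha=r^{-1}n^{-1/4}\ \text{ for }\Gamma,\qquad\beta=rn^{-1/4}\ \text{ for }\Delta .
\]
We take $r=r_n\to\infty$ with $r_n\le\log n$. The set
\[
\mathcal B_n=\{\theta:\ \|\Gamma\|\le r^{-1/2}n^{-1/4},\ \|\Delta\|\le r^2n^{-1/4}\}
\]
has prior probability tending to one. On it, $\|\theta-\theta_0\|=O(r^2n^{-1/4})$. So for large $n$ we have $\mathcal B_n\subset\Theta$, and the constants of Lemmas \ref{lem:proxy} and \ref{lem:stab} are uniform on $\mathcal B_n$.

\begin{proposition}\label{prop:bayes}
Let $c>0$. Let $\pi_n$ be algorithms, and let $\cS_n\subset\mathcal B_n$ be Borel sets with $\mu_{n,r_n}(\cS_n)\to1$. Consider the condition
\begin{equation}\label{eq:hyp}
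\sup_{\theta\in\cS_n}\widetilde R_{\lfloor an\rfloor}(\pi_n,\theta)\le(c+o(1))\sqrt{an}.
\end{equation}
(i) If \eqref{eq:hyp} holds for $a=1$, then $c\ge2d_u\sqrt{\kappa_0}$.\\
(ii) If \eqref{eq:hyp} holds for every fixed $a\ge1$, then $c\ge(3/\sqrt2)\,d_u\sqrt{\kappa_0}$.
\end{proposition}

\begin{proof}
Fix $h\in(0,1/3)$ and an integer $m\ge0$, with $m=0$ in case (i). Let $n_k=\lfloor(1+h)^kn\rfloor$ for $0\le k\le m$, and let $J_k=(n_k,n_{k+1}]$ for $k<m$. We call the integer intervals $[1,n_k]$ and $J_k$ \emph{blocks}. Draw $\theta$ from the prior and run $\pi_n$. The symbols $\Pr$ and $\E$ refer to this joint law.

Put $v_t=u_t-K_0x_t$ and $D'=-H_0^{-1}\Delta^\top P_0L_0$. For $\theta\in\cS_n$, put $D=K(\theta)-K_0$, so that $u_t-K(\theta)x_t=v_t-Dx_t$. By Lemma \ref{lem:pert}, uniformly on $\cS_n$,
\begin{equation}\label{eq:lin}
\|D\|=O(r^2n^{-1/4}),\qquad\|D-D'\|=o(n^{-1/4}),\qquad H(\theta)=H_0+o(1).
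\end{equation}

\noindent\underline{\bf Step 1:} (The nice event) Let $\bar x_t^0=\sum_{i<t}L_0^{t-1-i}\eta_i$. For $\theta\in\cS_n$ and $L=L(\theta)$,
\[
x_t-\bar x_t^0=\sum_{i<t}(L^{t-1-i}-L_0^{t-1-i})\eta_i+\sum_{i<t}L^{t-1-i}B(v_i-Dx_i).
\]
Lemma \ref{lem:pert}(i), Young's convolution inequality and \eqref{eq:hyp} give
\[
\E_\theta\sum_{t\le n_m}\|x_t-\bar x_t^0\|^2=O\big(n\|\theta-\theta_0\|^2+\widetilde R_{n_m}\big)=o(n).
\]
By the law of large numbers for stable autoregressions, $j^{-1}\sum_{t\le j}\bar x_t^0(\bar x_t^0)^\top\to\Sigma_0\succeq I$. Hence, by Cauchy--Schwarz, the average of $x_tx_t^\top$ over each block tends to $\Sigma_0$ in probability. There is thus $\delta=\delta_n\to0$ such that the event
\[
\cE=\Big\{\theta\in\cS_n,\ \text{ and }\ (1-\delta)|J|\Sigma_0\preceq\sum_{t\in J}x_tx_t^\top\preceq(1+\delta)|J|\Sigma_0\ \text{ for every block }J\Big\}
\]
has probability at least $1-\delta^2$.

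\medskip\noindent\underline{\bf Step 2:} (Splitting the regret) Let $F_k$ and $S_k$ be the matrices of Lemma \ref{lem:split} built from the times $t\le n_k$. Define $Y_k=\tr(H_0S_k)>0$ and $\ell_k=\sum_{t\le n_k}\|v_t-Dx_t\|_{H_0}^2$. By \eqref{eq:hyp} and \eqref{eq:lin},
\begin{equation}\label{eq:lk}
\E[1_\cE\,\ell_k]\le(c+o(1))\sqrt{n_k}.
\end{equation}
On $\cE$, we have $\alpha^{-2}\|D\|^2+\beta^{-2}=O(r^6)+\sqrt n/r^2=o(\sqrt n)$. So \eqref{eq:split} gives, on $\cE$,
\begin{equation}\label{eq:add}
Y_k+\sum_{t\le n_k}\|(F_k-D)x_t\|_{H_0}^2\le\ell_k+o(\sqrt n).
\end{equation}
Applying \eqref{eq:split} at $n_k$ and at $n_{k+1}$, both times with $F_k$ in place of $D$, gives
\begin{equation}\label{eq:grow}
Y_{k+1}-Y_k\le\sum_{t\in J_k}\|v_t-F_kx_t\|_{H_0}^2 .
\end{equation}

\noindent\underline{\bf Step 3:} (The posterior) Let $\cH_k$ be generated by the seed and by $x_1,\dots,x_{n_k+1}$. Let $J\subset[1,n_k]$ be a block, let $(a_t)_{t\in J}$ be $\cH_k$-measurable vectors, and fix $p,q>0$. We claim that
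\begin{equation}\label{eq:key}
\E\Big[1_\cE\Big(pY_k+q\sum_{t\in J}\|a_t-Dx_t\|_{H_0}^2\Big)\Big]\ge2d_u\sqrt{pq\,\kappa_0|J|}-o(\sqrt n).
\end{equation}
The dynamics read $x_{t+1}-L_0x_t-B_0v_t=\Gamma x_t+\Delta v_t+\eta_t$. Given the seed, the inputs are functions of the observed states, so the likelihood is that of a Gaussian linear regression. Given $\cH_k$, the rows of $[\Gamma\ \ \Delta]$ are therefore independent Gaussian vectors with precision matrix \eqref{eq:cov}. In particular, each row of $\Delta$ has covariance $S_k^{-1}$.

It follows that $U=(H_0^{1/2}(a_t-D'x_t))_{t\in J}$ is Gaussian given $\cH_k$. Its second moment is at least the trace of its covariance, so
\[
\E[\|U\|^2\,|\,\cH_k]\ge\tr(H_0^{-1}S_k^{-1})\sum_{t\in J}\|P_0L_0x_t\|^2\ge\frac{d_u^2}{Y_k}\sum_{t\in J}\|P_0L_0x_t\|^2 .
\]
Here we used $\tr(X)\tr(X^{-1})\ge d_u^2$ for $X=H_0^{1/2}S_kH_0^{1/2}$.

By Markov's inequality, $\cE'=\{\Pr(\cE^c|\cH_k)\le\delta\}$ has probability at least $1-\delta$. The condition on the block $J$ in the definition of $\cE$ is $\cH_k$-measurable, so it holds almost surely on $\cE'$ once $\delta<1$. On $\cE'$ we thus have $\sum_{t\in J}\|P_0L_0x_t\|^2\ge(1-\delta)\kappa_0|J|$.

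A Gaussian vector with any mean satisfies $\E\|U\|^4\le3(\E\|U\|^2)^2$. This is direct in dimension one, and extends by Minkowski's inequality. Cauchy--Schwarz then gives $\E[1_{\cE^c}\|U\|^2|\cH_k]\le\sqrt{3\delta}\,\E[\|U\|^2|\cH_k]$ on $\cE'$. Therefore, on $\cE'$,
\[
\E[1_\cE(pY_k+q\|U\|^2)\,|\,\cH_k]\ge(1-o(1))\Big(pY_k+\frac{qd_u^2\kappa_0|J|}{Y_k}\Big)\ge(2-o(1))\,d_u\sqrt{pq\,\kappa_0|J|}.
\]
Finally, on $\cE$ we have $\sum_{t\in J}\|(D-D')x_t\|_{H_0}^2=o(\sqrt n)$ by \eqref{eq:lin}. For each $\epsilon\in(0,1)$, this gives $\sum_{t\in J}\|a_t-Dx_t\|_{H_0}^2\ge(1-\epsilon)\|U\|^2-o(\sqrt n)/\epsilon$. Taking expectations, with $\epsilon$ tending to zero slowly, proves \eqref{eq:key}.

\medskip\noindent\underline{\bf Step 4:} (One horizon) Apply \eqref{eq:key} with $k=0$, $J=[1,n]$, $a_t=F_0x_t$ and $p=q=1$. Together with \eqref{eq:lk} and \eqref{eq:add}, this proves (i).

\medskip\noindent\underline{\bf Step 5:} (Many horizons) In any Euclidean norm,
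\[
\tfrac53\|v-z\|^2+\tfrac52\|f-z\|^2=\|v-f\|^2+\tfrac{25}6\|\tfrac25v+\tfrac35f-z\|^2 .
\]
Use the norm $\|\cdot\|_{H_0}$, take $v=v_t$, $f=F_kx_t$ and $z=Dx_t$, and sum over $t\in J_k$. On $\cE$, the definition of $\cE$ and \eqref{eq:add} give
\[
\sum_{t\in J_k}\|(F_k-D)x_t\|_{H_0}^2\le(h+o(1))\big(\ell_k-Y_k+o(\sqrt n)\big).
\]
Let $a_t=\frac25v_t+\frac35F_kx_t$ and $\lambda=\sqrt{1+h}$, and define
\[
l_k=\frac{\E[1_\cE\,\ell_k]}{\sqrt{n_k}},\qquad y_k=\frac{\E[1_\cE Y_k]}{\sqrt{n_k}},\qquad z_k=\frac1{\sqrt{n_k}}\,\E\Big[1_\cE\sum_{t\in J_k}\|a_t-Dx_t\|_{H_0}^2\Big].
\]
By \eqref{eq:lk} and \eqref{eq:add}, $l_k$ and $y_k$ lie in $[0,c+o(1)]$. Using \eqref{eq:grow} and taking expectations on $\cE$, we obtain
\[
\tfrac53(\lambda l_{k+1}-l_k)+\tfrac52h(l_k-y_k)\ge\lambda y_{k+1}-y_k+\tfrac{25}6z_k-o(1).
\]
Put $p=(\lambda-1+\frac52h)/\lambda$ and $q=\frac{25}6$. The last inequality can be rewritten as
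\[
\big(\tfrac53(\lambda-1)+\tfrac52h\big)l_k+\tfrac53\lambda(l_{k+1}-l_k)-(1-\tfrac52h)(y_{k+1}-y_k)\ge p\lambda y_{k+1}+qz_k-o(1).
\]
By \eqref{eq:key}, with the index $k+1$ and $J=J_k$, the right side is at least $2d_u\sqrt{pq\,\kappa_0h}-o(1)$. Sum over $0\le k<m$. The two telescoping terms contribute at most $3c+o(1)$. Dividing by $m$ and letting $n\to\infty$ gives
\[
\big(\tfrac53(\lambda-1)+\tfrac52h\big)c+3c/m\ge2d_u\sqrt{pq\,\kappa_0h}.
\]
Let $m\to\infty$, divide by $h$, and let $h\to0$. Since $p/h\to3$, we get $\frac{10}3c\ge\frac{10}{\sqrt2}d_u\sqrt{\kappa_0}$, which is (ii).
\end{proof}

\subsection{Proofs of Theorem \ref{th:lower}, Corollary \ref{cor} and Theorem \ref{th:ae}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Lemma \ref{lem:proxy} with $n=0$ shows that the lower limit is nonnegative. Let $c$ be any larger real number. Along a sequence of horizons $T$, some algorithm has expected regret at most $c\sqrt T$ on all of $\Theta(\theta_0,\varepsilon_T)$. Take $n=T-\lceil\sqrt T\rceil$, $r_n=\min(\log n,(T^{1/4}\varepsilon_T)^{1/3})$ and $\cS_n=\mathcal B_n$. For large $T$, $\mathcal B_n\subset\Theta(\theta_0,\varepsilon_T)$. Lemma \ref{lem:proxy} then gives \eqref{eq:hyp} with $a=1$, so $c\ge2d_u\sqrt{\kappa_0}$.
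\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The function $\kappa$ is continuous by Lemma \ref{lem:pert}. The upper bounds follow from Theorem \ref{th:free} with the budget of Theorem \ref{th:upper}(i). The lower bounds follow from Theorem \ref{th:lower}, applied at $\theta_0$ and at each interior point of $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ae}]
Let $\gamma=2$ for the first claim and $\gamma=3/\sqrt2$ for the second, and suppose that the claim fails. The expected regret is a Borel function of $\theta$ by Tonelli's theorem, and $\kappa>0$ almost everywhere. So there are a rational $c>0$ and an integer $T_0$ such that
\[
\cS=\big\{\theta\in\Theta:\ c<\gamma d_u\sqrt{\kappa(\theta)},\ \text{ and }\ \E_\theta[R_T(\pi_T)]\le c\sqrt T\ \text{ for all }T\ge T_0\big\}
\]
has positive measure. Let $\theta_0\in\cS$ be a Lebesgue density point of $\cS$.

For fixed $r$, the prior $\mu_{n,r}$ is the law of $\theta_0+n^{-1/4}X_r$, where $X_r$ is a nondegenerate Gaussian vector that does not depend on $n$. Hence $\mu_{n,r}(\cS)\to1$. By a diagonal argument, the same holds for some $r_n\to\infty$ with $r_n\le\log n$. Take $\cS_n=\cS\cap\mathcal B_n$.

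For the first claim, use the algorithm with horizon $T=n+\lceil\sqrt n\rceil$. Lemma \ref{lem:proxy} gives \eqref{eq:hyp} with $a=1$. For the second claim, apply Lemma \ref{lem:proxy} to $\pi$ with $T=\lfloor an\rfloor+\lceil\sqrt n\rceil$. This gives \eqref{eq:hyp} for every $a\ge1$. In both cases Proposition \ref{prop:bayes} yields $c\ge\gamma d_u\sqrt{\kappa_0}$, which contradicts $\theta_0\in\cS$.
\end{proof}

\section{Control Theory}\label{app:control}

The facts in this appendix are known in substance. The derivative in Lemma \ref{lem:pert}(ii) appears in \cite{SF20}, and our proof uses the cost comparison of \cite{FGKM18}. We include proofs because we need polynomial bounds on the remainders.

\begin{lemma}[Stability]\label{lem:stab}
Any product of $k$ matrices, each within distance $1/(4\|P\|^{3/2})$ of $L$, has norm at most $\|P\|^{1/2}\varrho^k$. Moreover, $\|K\|^2\le\|P\|$ and $\kappa\le d_x\|P\|^3$.
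\end{lemma}
\begin{proof}
From $P=Q+K^\top K+L^\top PL$ we get $P\succeq I$, $K^\top K\preceq P$ and $L^\top PL\preceq(1-1/\|P\|)P$. In the operator norm induced by $\|\cdot\|_P$, the matrix $L$ thus has norm at most $1-1/(2\|P\|)$, and each factor has norm at most $\varrho$. Finally, $\|PL^k\|_F^2\le\|P\|(1-1/\|P\|)^k\tr(P)$, and we sum over $k$.
\end{proof}

\begin{lemma}[Perturbation bounds]\label{lem:pert}
Let $\theta\in\Theta$ and $\theta'=(A',B')$, with $\varepsilon=\|\theta'-\theta\|\le1/C$. Put $\Delta=B'-B$ and $\Gamma=A'+B'K-L$. Then $\theta'\in\Theta$ and, with primes denoting the quantities of $\theta'$:
\begin{itemize}
\item[(i)] $\|P'-P\|$, $\|K'-K\|$, $\|H'-H\|$, $|\sqrt{\kappa'}-\sqrt\kappa|$ and $\sum_k\|L'^k-L^k\|_F$ are at most $C\varepsilon$;
\item[(ii)] $\|K'-K+H^{-1}\Delta^\top PL\|\le C(\|\Gamma\|+\varepsilon^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $L''=A'+B'K=L+\Gamma$, where $\|\Gamma\|\le C\varepsilon$. By Lemma \ref{lem:stab}, $L''$ is stable, so $\theta'\in\Theta$. Telescoping gives $\|L''^k-L^k\|\le Ck\varrho^{k-1}\|\Gamma\|$. The cost matrix of the gain $K$ on $\theta'$ is $P''=\sum_k(L''^k)^\top(Q+K^\top K)L''^k$, and it therefore satisfies $\|P''-P\|\le C\|\Gamma\|$. By optimality, $P'\preceq P''$. Hence $\|P'\|\le C$, and Lemma \ref{lem:stab} applied to $\theta'$ gives $\|L'^k\|\le C(1-1/C)^k$.

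Let $D=K'-K$ and $X=K+B'^\top P''L''$. Since $K+B^\top PL=0$, we have $\|X\|\le C\varepsilon$. Using $L'=L''+B'D$,
\begin{align*}
Q+K'^\top K'+L'^\top P''L'&=P''+D^\top X+X^\top D+D^\top(I+B'^\top P''B')D\\
&\succeq P''-X^\top X .
\end{align*}
Subtracting $P'=Q+K'^\top K'+L'^\top P'L'$ gives $0\preceq P''-P'\preceq L'^\top(P''-P')L'+X^\top X$. Iterating, $\|P''-P'\|\le C\varepsilon^2$. So $\|P'-P\|\le C(\|\Gamma\|+\varepsilon^2)$ and $\|H'-H\|\le C\varepsilon$.

The definition of $K'$ gives
\[
H'D=-(K+B'^\top P'L'')=-(B'^\top P'L''-B^\top PL).
\]
The right side is within $C(\|\Gamma\|+\varepsilon^2)$ of $-\Delta^\top PL$. Since $H,H'\succeq I$, this proves (ii), and also $\|D\|\le C\varepsilon$. Then $\|L'-L\|\le C\varepsilon$, and telescoping gives $\sum_k\|L'^k-L^k\|_F\le C\varepsilon$. Finally, $|\sqrt{\kappa'}-\sqrt\kappa|\le\sum_{k\ge1}\|P'L'^k-PL^k\|_F\le C\varepsilon$.
\end{proof}

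\end{document}
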